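# The delay of bang-bang control behind the minimum time for single-input discrete-time systems with poles in the closed unit disc

Claude

*Autonomous unpublished manuscript*

**Abstract**

In continuous time, a linear system loses no time when its input is restricted to extreme values. In discrete time, minimum-time controls generally need intermediate values. This paper determines when these values can be postponed to a bounded number of additional final steps. We consider controllable single-input systems whose state matrix is invertible and has spectral radius at most one. The delay of an initial state is the time still needed to reach the origin after the best bang-bang control has been applied for the minimum time. We prove that the delay is bounded over all initial states if and only if every eigenvalue on the unit circle is either simple, or double and a root of unity. The same criterion holds for every finite set of input levels containing the two extreme ones. For a chain of $n\ge2$ integrators, the worst delay up to minimum time $T$ is of order $T^{(n-2)/(n-1)}$, although the delay is bounded outside an arbitrarily small fraction of the states. If the only repeated eigenvalues on the unit circle form one double pair $e^{\pm i\pi\beta}$ with $\beta$ irrational, the growth exponent of the delay is given by the irrationality exponent of $\beta$.

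## 1 Introduction

The bang-bang principle of LaSalle [9] states that whatever a continuous-time linear system can reach with a bounded input, it can reach in the same time with an input taking only extreme values. A relay is therefore as fast as a proportional actuator. This is no longer true after sampling. The minimum-time problem for sampled systems goes back to Desoer and Wing [6], and Gao's closed-form law for the double integrator [7] is visibly not bang-bang. Bako, Chen and Lecoeuche [2] computed minimum-time controls for general linear systems by sparse optimization and emphasized the same phenomenon. In one of their experiments they also noticed that the control tends to be extreme far from the origin and becomes smaller near it.

This raises the question of what is left of the principle in discrete time. Some intermediate values are unavoidable, since bang-bang sequences steer only countably many states to the origin when the state matrix is invertible. The natural question is whether they can be confined to the final approach, and how much time this costs.

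The known discrete bang-bang principle bounds the number of intermediate values by the state dimension $n$ (Artstein [1]). A count of the same kind underlies discrete-time lossless convexification [11]. It does not say when these values occur, and an early rounding error may be amplified until the end of the manoeuvre. Sum-up rounding [12] gives a state error proportional to the sampling period, which can take many steps to remove. High-order one-bit quantizers [5] are much more accurate, but they need a signal that stays away from saturation, whereas a minimum-time control is saturated nearly all the time. Reachability with finitely many input levels is studied in [3]. To our knowledge, neither a criterion for a bounded loss of time nor a sharp rate of loss was known.

**Contributions.** We work with controllable single-input systems whose state matrix is invertible and has spectral radius at most one. Let $\Gamma(T)$ be the worst delay among states of minimum time at most $T$, as defined in Section 2. Theorem 1 characterizes the systems for which $\Gamma$ is bounded. Theorem 2 gives rates when it is not. The table shows the results for a single repeated eigenvalue, or conjugate pair, on the unit circle.

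| Repeated eigenvalue on the unit circle | Worst delay $\Gamma(T)$ |
|---|---|
| none | bounded |
| double, root of unity | bounded |
| multiplicity $d\ge3$, root of unity | of order $T^{(d-2)/(d-1)}$ |
| double, $e^{\pm i\pi\beta}$ with $\beta$ irrational of irrationality exponent $\nu+1$ | unbounded, with growth exponent $(1-1/\nu)/2$ |

All of this holds for every finite set of input levels containing $\pm1$. Refining the quantizer therefore changes only the constants. Theorem 3 shows that for integrator chains of any order the delay is bounded for most states. We do not obtain the exact rate for every spectrum, and the remaining cases are listed in Section 5.

The proofs treat the question as a linear discrepancy problem in the sense of [10]. They also use three classical tools: continued fractions [8], greedy expansion in a complete sequence [4], and Prouhet's sequences [15].

**Outline.** Section 2 defines the delay and reduces it to the size of certain moments. Section 3 proves the criterion and the rates. Section 4 treats integrator chains and some multi-input systems. Section 5 concludes.

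## 2 The minimum-time control problem

Consider the system

$$x(t+1)=Ax(t)+bu(t),\qquad x(0)=x_0\in\mathbb R^n,\qquad |u(t)|\le1. \tag{1}$$

Except in Section 4.2, we assume that $(A,b)$ is controllable and that $A$ is invertible with spectral radius at most one. For a controllable pair, the spectral radius condition is exactly what allows every state to be steered to the origin [14]. Let $T^*(x_0)$ be the minimum time needed to do so, and put $\mathcal R_T=\{x:T^*(x)\le T\}$.

Fix a finite *alphabet* $\mathcal A\subset[-1,1]$ containing $\pm1$. Bang-bang control is the case $\mathcal A=\{-1,1\}$.

**Problem 1.** *Given $x_0$ with $T=T^*(x_0)$, choose $u(0),\dots,u(T-1)$ in $\mathcal A$ so as to minimize the remaining time $T^*(x(T))$.*

The optimal value $\tau(x_0)$ is the *delay* of $x_0$. It vanishes exactly when some minimum-time control takes all its values in $\mathcal A$. The worst delay is the nondecreasing function

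$$\Gamma(T)=\sup\{\tau(x_0):x_0\in\mathcal R_T\}.$$

Section 3.2 shows that little changes if the inputs must remain in $\mathcal A$ until a fixed number of steps before arrival.

An eigenvalue is *unimodular* if it has modulus one. We write $d_\lambda$ for the algebraic multiplicity of $\lambda$. The largest multiplicity of a unimodular eigenvalue is denoted by $d$, with $d=1$ if there is none. Unless stated otherwise, the positive constants $c,C$ depend only on $A,b,\mathcal A$.

It is convenient to number the inputs backwards, so that $u_s=u(T-1-s)$. Suppose that $u$ steers $x_0$ to the origin in $T$ steps and that $w$ is applied instead. With $\delta=w-u$, the final state is

$$e=\sum_{s=0}^{T-1}A^sb\,\delta_s .$$

Let $V$ be the space of sequences $\phi(s)=p^\top A^sb$, $s\in\mathbb Z$, with $p\in\mathbb R^n$. By controllability, $V$ consists of all real sequences of the form

$$\phi(s)=\sum_\lambda P_\lambda(s)\lambda^s,\qquad P_\lambda(s)=\sum_{j<d_\lambda}c_{\lambda j}s^j .$$

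Write $\langle\delta,\phi\rangle=\sum_{s=0}^{T-1}\delta_s\phi(s)$. Since $\mathcal R_\tau=\sum_{k=1}^{\tau}[-1,1]A^{-k}b$, separation gives

$$T^*(e)\le\tau\iff|\langle\delta,\phi\rangle|\le\sum_{k=1}^{\tau}|\phi(-k)|\quad\text{for all }\phi\in V. \tag{2}$$

The remaining time is therefore governed by the *moments* $m_j(\lambda)=\sum_s\delta_ss^j\lambda^s$.

**Lemma 1.** *The function $T^*$ is bounded on bounded sets. Moreover, let $\rho\ge1$ and $|\delta_s|\le2$ for all $s$. If $|m_j(\lambda)|\le\rho^{j+1}$ for all unimodular $\lambda$ and all $j<d_\lambda$, then $T^*(e)\le C\rho$.*

*Proof.* We claim that for all large $L$ and all $\phi\in V$,

$$\sum_{k=1}^L|\phi(-k)|\ge c\sum_{\lambda,j}|c_{\lambda j}|L^{j+1}. \tag{3}$$

Fix $\lambda$. Apply to $\phi$ the polynomial $\det(zI-A)/(z-\lambda)^{d_\lambda}$, with $z$ the forward shift. The result is $\lambda^s\tilde P(s)$, where the linear map $P_\lambda\mapsto\tilde P$ is invertible and preserves degrees. This map and its inverse are bounded in the norm $\|P\|_L=\sum_j|c_j|L^j$, uniformly in $L\ge1$. Since $|\lambda^s|\ge1$ for $s<0$,

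$$\sum_{s=-L}^{-n}|\tilde P(s)|\le C\sum_{k=1}^L|\phi(-k)|.$$

The left side is at least $cL\|\tilde P\|_L$ for large $L$, by Riemann sums and the equivalence of norms on polynomials of degree less than $n$. This proves (3).

The first assertion follows from (3) and the bound $|p^\top x|\le C\|x\|_2\sum|c_{\lambda j}|$. For the second, the moments with $|\lambda|<1$ are bounded by a constant. Hence $|\langle\delta,\phi\rangle|\le C\sum|c_{\lambda j}|\rho^{j+1}$, and (2) holds when $\tau$ is a large enough multiple of $\rho$. □

Call an entry $u_s$ *fractional* if $|u_s|<1$. The first part of the next lemma is the classical count [1].

**Lemma 2.** *Any $u\in[-1,1]^T$ can be replaced, without changing $\sum_sA^sb\,u_s$, by a control with at most $n$ fractional entries. Consequently,*

$$\Gamma(T)\le CT^{(d-1)/d}. \tag{4}$$

*Proof.* Take a vertex of the polytope of controls with the prescribed sum. Rounding its fractional entries to $\pm1$ gives $|m_j(\lambda)|\le CT^j$ for unimodular $\lambda$. Lemma 1 then applies with $\rho=CT^{(d-1)/d}$. □

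## 3 The delay of bang-bang control

### 3.1 The criterion and the rates

**Theorem 1.** *Under the assumptions of Section 2, and for every alphabet $\mathcal A$, the following are equivalent.*

1. *The delay $\tau(x_0)$ is bounded over $x_0\in\mathbb R^n$.*
2. *Every unimodular eigenvalue of $A$ is either simple, or double and a root of unity.*

*If they fail, then $\Gamma(T)\ge c\sqrt{\log T}$ for infinitely many $T$.*

The proof needs three lemmas. The first shows that a rounding error can be compensated by two changes, whatever the values of the surrounding inputs.

**Lemma 3.** *Let $a,\eta>0$ and $0<f<1$. Let $(a_s)_{s\in S}$ be a finite family such that every point of $[0,a]$ is within $\eta$ of some $a_s$, and let $v\in\{0,1\}^S$. There are $f'\in\{0,1\}$ and $v'\in\{0,1\}^S$, differing from $v$ in at most two entries, such that*

$$\Big|(f'-f)a+\sum_s(v'_s-v_s)a_s\Big|\le3\eta .$$

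*Proof.* For each $y\in[0,a)$ choose $s(y)$ with $|a_{s(y)}-y|\le\eta$. Put

$$O=\{y\in[0,a):v_{s(y)}=1\},\qquad I=[0,a]\cap[fa-\eta,fa+\eta].$$

Suppose that there are $y\in O$ and $t\in I$ such that $y'=y+t \bmod a$ is not in $O$. Write $y'=y+t-f'a$ with $f'\in\{0,1\}$. Change $v_{s(y)}$ to $0$ and $v_{s(y')}$ to $1$. The expression in the statement is then within $2\eta$ of $t-fa$, as required.

Otherwise $O+I\subset O$ on the circle $\mathbb R/a\mathbb Z$. Since $I$ has positive length, its iterated sums cover the circle. So $O$ is empty or is the whole circle. If it is empty, take $f'=0$ and change $v_{s(fa)}$ to $1$. If it is the whole circle, take $f'=1$ and change $v_{s(a-fa)}$ to $0$. □

**Lemma 4.** *Let $d\ge2$, and suppose that all unimodular eigenvalues of multiplicity $d$ are roots of unity. For every $u\in[-1,1]^T$ there is $w\in\{-1,1\}^T$ with $T^*(e)\le CT^{(d-2)/(d-1)}$.*

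*Proof.* By Lemma 2 we may assume that $u$ has at most $n$ fractional entries. We remove them one at a time. Choose $q\ge1$ such that $\lambda^q=1$ for all unimodular $\lambda$ of multiplicity $d$, and let $s_0$ be a fractional position.

If $s_0\le(n+1)q$, round the entry arbitrarily. Otherwise let $S$ be the set of positions $s<s_0$ that are congruent to $s_0$ modulo $q$ and currently carry the value $\pm1$. Every point of $[0,s_0]$ is within $(n+1)q$ of $S$. Apply Lemma 3 with

$$a=s_0^{d-1},\quad a_s=s^{d-1},\quad f=\tfrac12(1+u_{s_0}),\quad v_s=\tfrac12(1+u_s),\quad \eta=CT^{d-2}.$$

In both cases at most three entries change, all in one residue class modulo $q$. The change in $\sum_su_ss^{d-1}$ is $O(T^{d-2})$.

At the end, $\delta$ has at most $3n$ nonzero entries. Therefore $|m_j(\lambda)|\le CT^j$ for all unimodular $\lambda$ and $j\le d-2$. If $d_\lambda=d$, then $\lambda^s$ is constant on each residue class, so $|m_{d-1}(\lambda)|\le CT^{d-2}$. Lemma 1 concludes the proof. □

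The lower bounds use the following *test states*. Let $\phi\in V$ vanish at exactly one point $s_0$ of $\{0,\dots,T-1\}$, with $s_0\ne0$. For $f\in[-1,1]$, set $u_{s_0}=f$ and $u_s=\operatorname{sign}\phi(s)$ for $s\ne s_0$. Let $x_0=-A^{-T}\sum_sA^sb\,u_s$.

Every admissible $u'$ that steers $x_0$ to the origin in $T$ steps satisfies $\langle u',\phi\rangle=\langle u,\phi\rangle=\sum_s|\phi(s)|$. This forces $u'_0=\operatorname{sign}\phi(0)\neq0$. A shorter control padded with zeros would have $u'_0=0$, so $T^*(x_0)=T$.

Put $\tau=\Gamma(T)$. There is then $w\in\mathcal A^T$ such that $\delta=w-u$ satisfies the inequalities in (2). All the products $\delta_s\phi(s)$ are nonpositive, so

$$\sum_{s=0}^{T-1}|\delta_s\phi(s)|\le\sum_{k=1}^\tau|\phi(-k)|,\qquad |\langle\delta,\psi\rangle|\le\sum_{k=1}^\tau|\psi(-k)|\quad(\psi\in V). \tag{5}$$

**Lemma 5.** *Let $\phi$ be as above with $s_0=T-1$, and let $\psi\in V$ and $H,M>0$. Let $\chi:\{0,\dots,s_0\}\to\{-1,0,1\}$ satisfy $\chi(s_0)=1$. Suppose that $\chi\phi$ does not change sign and that*

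$$|\psi(s)-H\chi(s)|\le M|\phi(s)|,\qquad 0\le s\le s_0 .$$

*Then $\tau=\Gamma(T)$ satisfies $cH\le\sum_{k=1}^{\tau}\big(|\psi(-k)|+M|\phi(-k)|\big)$.*

*Proof.* Let $\Sigma$ be the set of numbers $a\pm(g_1+\dots+g_r)$, where $a\in\mathcal A$, $r\ge0$, and each $g_i$ has the form $1\pm a'$ with $a'\in\mathcal A$. This set is finite in every bounded interval. We can therefore fix $f\in[-1,1]$ at distance $c>0$ from $\Sigma$.

Consider the test state for this $f$. The nonzero terms $\delta_s\chi(s)$ with $s<s_0$ all have the same sign, and their absolute values have the form $1\pm a'$. Hence $\langle\delta,\chi\rangle+f\in\Sigma$, which gives $|\langle\delta,\chi\rangle|\ge c$. On the other hand,

$$H|\langle\delta,\chi\rangle|\le|\langle\delta,\psi\rangle|+M\sum_s|\delta_s\phi(s)|.$$

The conclusion follows from (5). □

We also recall a standard fact [8]. The convergents $p_k/q_k$ of an irrational number $\beta$ satisfy

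$$\frac1{2q_kq_{k+1}}<\Big|\beta-\frac{p_k}{q_k}\Big|<\frac1{q_kq_{k+1}}. \tag{6}$$

It has the following consequence.

**(E)** As $s$ runs over any $q_k$ consecutive integers, the points $\beta s \bmod 1$ can be matched one to one, within distance $1/q_k$, to $q_k$ equally spaced points of $\mathbb R/\mathbb Z$.

Below, $\|y\|$ denotes the distance from $y$ to the nearest integer. For a unimodular eigenvalue $\lambda=e^{i\pi\beta}$ we write $\theta_s=\pi\beta(s-s_0)$.

*Proof of Theorem 1.* Suppose that condition 2 holds. Then $\Gamma$ is bounded by (4) if $d=1$, and by Lemma 4 if $d=2$. If condition 2 fails, one of the following two cases occurs.

*Case 1: a root of unity has multiplicity at least three.* We show that any eigenvalue $\lambda$ that is a root of unity, of multiplicity $r\ge2$, forces

$$\Gamma(T)\ge cT^{(r-2)/(r-1)}\qquad(T\ge2). \tag{7}$$

Take $s_0=T-1$. The sequence $\sin\theta_s$ takes finitely many values. Choose a constant $K$ such that $K|\sin\theta_s|\ge2$ whenever $\sin\theta_s\ne0$, and set

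$$\phi(s)=(s+1)^{r-2}\big[(s-s_0)\cos\theta_s+KT\sin\theta_s\big],\qquad \psi(s)=(s+1)^{r-2}\cos\theta_s .$$

Let $\chi(s)=\cos\theta_s$ if $\sin\theta_s=0$ and $s\ge s_0/2$, and let $\chi(s)=0$ otherwise. Then $\chi\phi\le0$. For $0\le s\le s_0$ there are three possibilities.

- If $\sin\theta_s\ne0$, then $|\phi(s)|\ge T(s+1)^{r-2}\ge T|\psi(s)|$.
- If $\sin\theta_s=0$ and $s<s_0/2$, then $|\phi(s)|=|s-s_0||\psi(s)|\ge cT|\psi(s)|$.
- If $\sin\theta_s=0$ and $s\ge s_0/2$, then $|\psi(s)-T^{r-2}\chi(s)|\le CT^{r-3}|s-s_0|\le C|\phi(s)|/T$.

In particular, $\phi$ vanishes on this range only at $s_0$. Lemma 5 applies with $H=T^{r-2}$ and $M=C/T$. If $\tau\le T$, the sum in its conclusion is at most $C\tau^{r-1}$. If $\tau>T$, there is nothing to prove. This gives (7).

*Case 2: an eigenvalue $e^{i\pi\beta}$ with $\beta$ irrational is repeated.* We show that, for all large $k$,

$$\Gamma(2q_k)\ge c\sqrt{\log q_k}. \tag{8}$$

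The idea is that too few quantized controls are nearly optimal to serve all values of $f$. Put $Q=q_k$, $T=2Q$ and $\tau=\Gamma(T)$. For $s_0\in\{Q,\dots,2Q-1\}$ let

$$\phi(s)=(s+1)\sin\theta_s,\qquad\psi(s)=(s+1)\cos\theta_s .$$

Let $g$ be the least distance between two elements of $\mathcal A$, and let $K>0$. We have $|\sin\theta_s|\ge2\|\beta(s-s_0)\|$. By (E), for each fixed $s$,

$$\frac1Q\sum_{s_0}e^{-Kg|\phi(s)|}\le\frac CQ\sum_{l\ge0}e^{-2Kg(s+1)l/Q}\le\frac CQ+\frac{C}{K(s+1)},$$

with $C$ independent of $K$. Sum over $0\le s<T$ and fix $K$ large enough. We can then choose $s_0$ such that

$$|\mathcal A|\sum_{s=0}^{T-1}e^{-Kg|\phi(s)|}\le C+\tfrac12\log Q .$$

By (5), for each $f\in[-1,1]$ there is $w\in\mathcal A^T$ with

$$\sum_s|\delta_s\phi(s)|\le\tau^2\qquad\text{and}\qquad|\langle\delta,\psi\rangle|\le\tau^2 .$$

The first inequality does not involve $f$, because $\phi(s_0)=0$. The number of sequences $w$ that satisfy it is at most

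$$e^{K\tau^2}\sum_{w\in\mathcal A^T}e^{-K\sum_s|\delta_s\phi(s)|}\le e^{K\tau^2}\prod_s\Big(1+|\mathcal A|e^{-Kg|\phi(s)|}\Big)\le Ce^{K\tau^2}\sqrt Q .$$

For a fixed $w$, the quantity $\langle\delta,\psi\rangle$ is affine in $f$ with slope $-(s_0+1)$. The second inequality therefore confines $f$ to an interval of length at most $2\tau^2/Q$. These intervals cover $[-1,1]$, so $\tau^2e^{K\tau^2}\ge c\sqrt Q$. This gives (8).

In both cases $\Gamma(T)\ge c\sqrt{\log T}$ for infinitely many $T$. □

The next theorem gives rates. Define

$$\gamma=\limsup_{T\to\infty}\frac{\log(1+\Gamma(T))}{\log T},\qquad \nu=\limsup_{k\to\infty}\frac{\log q_{k+1}}{\log q_k}\in[1,\infty].$$

The number $\nu+1$ is the irrationality exponent of $\beta$, and $\nu=1$ for almost every $\beta$.

**Theorem 2.** *Under the assumptions of Section 2, let $d\ge2$.*

*(a) If all unimodular eigenvalues of multiplicity $d$ are roots of unity, then for $T\ge2$,*

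$$cT^{(d-2)/(d-1)}\le\Gamma(T)\le CT^{(d-2)/(d-1)}.$$

*(b) If the unimodular eigenvalues of multiplicity $d$ form a single pair $e^{\pm i\pi\beta}$ with $\beta$ irrational, then*

$$\frac{d-1-1/\nu}{d}\le\gamma\le\max\Big\{\frac{d-1-1/\nu}{d},\ \frac{d-2}{d-1}\Big\}.$$

*The two bounds coincide when $\nu\ge d-1$. In particular, $\gamma=(1-1/\nu)/2$ when $d=2$.*

*(c) In case (b), if $d=2$ and $\beta$ has bounded partial quotients, then $c\sqrt{\log T}\le\Gamma(T)\le C\log T$ for all large $T$.*

*Proof.* Part (a) follows from Lemma 4 and (7).

*Lower bounds in (b) and (c).* Take $q=q_k$ and $Q=q_{k+1}$ with $k$ large. Put $T=\lfloor Q/2\rfloor$, $s_0=T-1$ and $\xi=\beta-p_k/q$. By (6), $|\xi(s-s_0)|\le1/(2q)$ for $0\le s\le s_0$. It follows, using (6) again, that

$$|\sin\theta_s|\ge\frac1q\ \text{ if } q\nmid s-s_0,\qquad |\sin\theta_s|\ge\frac{|s-s_0|}{qQ}\ \text{ if } q\mid s-s_0. \tag{9}$$

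Set $\phi(s)=(s+1)^{d-1}\sin\theta_s$ and $\psi(s)=(s+1)^{d-1}\cos\theta_s$. Let $\chi(s)=(-1)^{p_k(s-s_0)/q}$ if $q\mid s-s_0$ and $s\ge s_0/2$, and let $\chi(s)=0$ otherwise.

Where $\chi(s)=0$, (9) gives $|\sin\theta_s|\ge c/q$, so $|\psi(s)|\le Cq|\phi(s)|$. Where $\chi(s)\ne0$, we have $\chi(s)e^{i\theta_s}=e^{i\pi\xi(s-s_0)}$. Hence $\chi\phi$ does not change sign, and $|\cos\theta_s-\chi(s)|\le|\sin\theta_s|$. At these points, (9) yields

$$|\psi(s)-T^{d-1}\chi(s)|\le T^{d-1}|\sin\theta_s|+CT^{d-2}|s-s_0|\le Cq|\phi(s)|.$$

Lemma 5 with $H=T^{d-1}$ and $M=Cq$ now gives

$$\Gamma(T)^d\ge cT^{d-1}/q .$$

Taking a subsequence along which $\log Q/\log q\to\nu$ proves the lower bound in (b). The lower bound in (c) follows from (8), since $\Gamma$ is nondecreasing and $q_{k+1}/q_k$ is bounded.

*Upper bounds in (b) and (c).* If $\nu=\infty$, use (4). Otherwise fix $\nu'>\nu$, or take $\nu'=1$ in case (c). Then $q_{k+1}\le Cq_k^{\nu'}$, and the constants may now depend on $\nu'$. Start from a minimum-time control with at most $n$ fractional entries, and let $s_0$ be a fractional position.

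Put $\kappa=2^{1/(2d-2)}$. Let $J_i$ be the set of integers in $[\kappa^{-i}s_0,\kappa^{1-i}s_0)$, and let $l\ge0$ be the largest index such that $J_1,\dots,J_l$ are all nonempty. For $1\le i\le l$, let $q$ be the largest convergent denominator not exceeding $|J_i|$. By (E), we can choose $s_i\in J_i$ with $\|\beta(s_i-s_0)\|\le2/q$. The next denominator exceeds $|J_i|\ge cs_i$, so $q\ge cs_i^{1/\nu'}$. Thus, for $\lambda=e^{i\pi\beta}$,

$$\lambda^{s_i-s_0}=\epsilon_i+O\big(s_i^{-1/\nu'}\big),\qquad\epsilon_i\in\{-1,1\}.$$

Put also $\epsilon_0=1$.

The weights $a_i=s_i^{d-1}$, $0\le i\le l$, satisfy $a_i\le2a_{i+1}$ for $i<l$, and $a_l\le C$. By induction, $a_i\le a_l+\sum_{j>i}a_j$. Run through $a_0,a_1,\dots,a_l$, subtracting each weight whenever it does not exceed the remainder. This greedy rule approximates any number in $[0,\sum_ia_i]$ within $a_l$ by a subset sum.

Apply the rule to $\sum_ia_i(1+\epsilon_iu_{s_i})/2$. We obtain values $w_{s_i}\in\{-1,1\}$ such that

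$$\Big|\sum_i\epsilon_i(w_{s_i}-u_{s_i})a_i\Big|\le C .$$

This modification removes the fractional entry at $s_0$ and creates no new one. Its contribution to $m_{d-1}(\lambda)$ is at most

$$C+C\sum_{i=1}^ls_i^{d-1-1/\nu'}$$

in modulus. The positions $s_i$ decrease geometrically, so this is $O(T^{d-1-1/\nu'})$ in case (b) and $O(\log T)$ in case (c). For every unimodular eigenvalue, the contribution to $m_0$ is $O(\log T)$, and the contribution to $m_j$ is $O(T^j)$ for $1\le j\le d-2$.

Repeat the modification at most $n$ times. Lemma 1 then gives

$$\Gamma(T)\le C\Big(\log T+T^{(d-2)/(d-1)}+T^{(d-1-1/\nu')/d}\Big).$$

This proves (c), and letting $\nu'\downarrow\nu$ proves (b). □

**Remark 1.** *Consider two identical undamped oscillators of frequency $\omega$ in series, sampled with period $h$, where $\omega h/\pi$ is not an integer. The delay is bounded exactly when $\omega h/\pi$ is rational. As $h$ varies, $\gamma$ takes every value in $[0,1/2]$. In particular, the exponent in the elementary bound (4) cannot be improved without arithmetic information.*

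### 3.2 Implementation with a bounded final correction

When the criterion of Theorem 1 holds, the construction is short. One computes a vertex of the set of minimum-time controls, changes at most $3n$ inputs, and appends a bounded number of correcting steps.

When the delay is large, Problem 1 allows a long unquantized correction. This freedom is inessential. Let $\tau_\ell(x_0)$ be the least value of $T'-T^*(x_0)$ over controls that reach the origin at time $T'$ and whose inputs, except possibly the last $\ell$, lie in $\mathcal A$.

**Corollary 1.** *Under the assumptions of Section 2, there is $\ell$ such that $\tau(x_0)-C\le\tau_\ell(x_0)\le2\tau(x_0)$ for all $x_0$.*

*Proof.* By (4), we can choose $\ell$ such that $\Gamma(T)\le T/2$ for $T>\ell$. Apply a solution of Problem 1 from $x_0$, and repeat from the state reached as long as its minimum time exceeds $\ell$. Then finish with a minimum-time control. The additional durations decrease at least by half each time, so their sum is at most $2\tau(x_0)$.

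Conversely, take a control attaining $\tau_\ell(x_0)$. If $T'-\ell\ge T^*(x_0)$, then $\tau(x_0)\le\tau_\ell(x_0)$. Otherwise, follow this control until time $\max\{0,T'-\ell\}$, when the state lies in $\mathcal R_\ell$. Continue with inputs in $\mathcal A$ until time $T^*(x_0)$. This takes at most $\ell$ steps, so the resulting state lies in a fixed bounded set. Lemma 1 gives $\tau(x_0)\le C$. □

## 4 Examples

### 4.1 A chain of integrators

Let $n\ge2$, and suppose that $1$ is the only eigenvalue of $A$. By Theorem 2, the worst delay is of order $T^{(n-2)/(n-1)}$. It is bounded for the double integrator studied in [2, 7], and is of order $\sqrt T$ for the triple integrator. For $\mathcal A=\{-1,1\}$, the proof of (7) gives a simple worst-case state: its minimum-time control coasts for one step and then applies $-1$ until arrival.

Such states are exceptional.

**Theorem 3.** *For a controllable chain of $n\ge2$ integrators and every $\alpha>0$, there is $C_\alpha$ such that, for all $T\ge n$,*

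$$\operatorname{vol}\{x_0\in\mathcal R_T:\tau(x_0)>C_\alpha\}\le\alpha\operatorname{vol}\mathcal R_T .$$

*Proof.* By (4), it suffices to consider large $T$. We first show that most states have well separated switches, and then use these switches to cancel the rounding error.

*Step 1: separated switches.* Put $a_t=A^{-t-1}b$, and let $N=T^*(x_0)>n$. Choose a minimum-time control for which $f=u(N-1)$ has least absolute value. Then $-x_0-fa_{N-1}$ lies on a facet of $\mathcal R_{N-1}$ whose outer normal $p$ satisfies $fp^\top a_{N-1}>0$.

The polynomial $t\mapsto p^\top a_t$ has degree less than $n$. Since $p$ is a facet normal, it vanishes at exactly $n-1$ integers $0\le k_1<\dots<k_{n-1}<k_n:=N-1$, and these zeros are simple. At all times other than $k_1,\dots,k_n$, the control equals the sign of this polynomial.

Thus $x_0$ lies in one of two parallelepipeds associated with $k=(k_1,\dots,k_n)$. Each has volume $2^{n-1}D(k)$, where

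$$D(k)=|\det(a_{k_1},\dots,a_{k_n})|=c\prod_{i<j}(k_j-k_i).$$

The volume formula for zonotopes [13] gives $\operatorname{vol}\mathcal R_T=2^n\sum_kD(k)$, which is of order $T^{n+n(n-1)/2}$. For large $T$, at most $C\varepsilon T^n$ tuples have $k_1<\varepsilon T$ or some $k_{i+1}-k_i<\varepsilon T$. Together with $\mathcal R_n$, they account for a fraction at most $C\varepsilon$ of the volume. Fix $\varepsilon$ so that this fraction is at most $\alpha$, and let the constants depend on $\varepsilon$.

For every remaining state, the switching positions $z_i=k_n-k_i$, $1\le i<n$, are at least $\varepsilon T$ from each other and from both ends of the control. By Lemma 1, it suffices to find a bang-bang control for which all the moments $E_j=m_j(1)$, $0\le j<n$, are bounded.

*Step 2: adjustable words.* Define Prouhet's words by $P_0=(1)$ and $P_l=(P_{l-1},-P_{l-1})$. Summing a function against $P_l$ takes its successive differences with steps $1,2,\dots,2^{l-1}$, up to sign.

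Let $K=\lceil M\sqrt T\rceil$, where the constant $M\geq1$ will be fixed below. A *register of level $l$* consists of $K$ copies of $P_{l-1}$ and $K$ copies of $-P_{l-1}$, arranged with $\lfloor K^2/2\rfloor$ inversions. It has sum zero. It admits up to $K^2/3$ successive swaps of adjacent opposite blocks in either chosen direction, and each swap adds $\pm2P_l$ at some position.

Round the fractional entries of the control. Around each switch, replace a centred interval by a word made of three registers of each level $1,\dots,n-1$. The word has length $L=O(M\sqrt T)$. Both it and the interval it replaces have sum zero, so afterwards

$$|E_j|\le CT^j+CL^2T^{j-1}\le CM^2T^j .$$

Here and below, $C$ does not depend on $M$, whereas $O_M$ allows such dependence.

*Step 3: shifting the switches.* Translate the $i$th switch, together with its word, by an integer $y_i=O_M(1)$. For $j\ge1$, this changes $E_j$ by $\pm2y_iz_i^j+O_M(T^{j-1})$. The matrix $((z_i/T)^j)_{1\le i,j<n}$ has a bounded inverse. Solve for real shifts that cancel the leading terms, and round them to integers. For large $T$, we obtain

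$$E_0=O_M(1),\qquad |E_j|\le CT^j\quad(1\le j<n).$$

*Step 4: using the registers.* We use the levels $l=1,\dots,n-1$ in order. On reaching level $l$, assume that $|E_j|\le CT^{j-l+1}$ for $j\ge l$. Step 3 gives this for $l=1$.

A swap of level $l$ near $z_i$ leaves $E_j$ unchanged for $j<l$. For $j\ge l$, it changes $E_j$ by

$$\pm2^{1+l(l-1)/2}\frac{j!}{(j-l)!}\,z_i^{j-l}+O(LT^{j-l-1}),$$

where the sign does not depend on $j$.

Suppose that $|E_j|\le\Theta T^{j-l}$ for all $j\ge l$. Use one fresh register at each of $n-l$ switches. Solving the corresponding Vandermonde system and rounding its solution requires at most $C(1+\Theta)$ swaps per register. It replaces $\Theta$ by $C(1+\Theta L/T)$.

Initially $\Theta=CT$. Three such passes give, in turn,

$$\Theta=O_M(\sqrt T),\qquad\Theta=O_M(1),\qquad\Theta\le C$$

for large $T$. The last constant is independent of $M$. Hence $E_l$ is now bounded, and the hypothesis holds at level $l+1$. Every register needs at most $CT$ swaps, so it suffices to fix $M$ with $M^2/3\ge C$. After the last level, all the moments are bounded. □

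For manoeuvres of bounded duration sampled with period $h$, the horizon is of order $1/h$. Bang-bang control of $n$ integrators then loses a time of order $h^{1/(n-1)}$ in the worst case, and $O(h)$ for most states.

### 4.2 Multi-input systems

Two positive statements extend to $x(t+1)=Ax(t)+Bu(t)$, where $(A,B)$ is controllable and $A$ is invertible with spectral radius at most one. The delay is defined as before, with the extreme points of the input set in place of $\mathcal A$.

First, let the input set be a box centred at the origin. Suppose that every unimodular Jordan block has size one, or has size two and belongs to a root of unity. Then the delay is bounded. Indeed, each column of $B$, restricted to its controllable subspace, defines a single-input system satisfying condition 2 of Theorem 1. The roundings in Lemmas 2 and 4 apply to arbitrary admissible controls. We can therefore round each channel separately and let each channel remove its own error.

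Second, let the input set be any compact convex set with the origin in its interior, and let the powers of $A$ be bounded. Then the delay is again bounded, as a direct consequence of [1]. All but $n$ inputs can be taken extreme, and replacing the others leaves a bounded final error. Lemma 1, applied channel by channel in a small box, removes this error in bounded time. This covers the stable two-input example with a Euclidean input constraint in [2].

## 5 Conclusion

For controllable single-input systems with nonzero poles in the closed unit disc, the bang-bang principle holds up to a bounded delay exactly when every pole on the unit circle is simple, or double and a root of unity. The criterion is the same for every finite quantizer that includes the extreme inputs. We have also found the order of the delay when the unimodular poles of largest multiplicity are roots of unity, and its exponent for a single double oscillatory pair.

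Some rates remain open. Theorem 2 does not determine the exponent for an irrational pair of multiplicity $d\ge3$ with $\nu<d-1$. Nor does it cover spectra in which such a pair, of any multiplicity $d\geq2$, shares the largest multiplicity with other unimodular eigenvalues. For a double pair whose angle has bounded partial quotients, the delay is only located between $\sqrt{\log T}$ and $\log T$. Necessary conditions for several inputs, and the case of exponentially unstable systems, are further open questions.
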